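# How Much Randomness Does Adaptive Comparative Judgement Need? A Square-Root Law for Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive comparative judgement saves effort by pairing items of similar estimated quality, but simulations have long suggested that it overstates its own reliability. We determine when the reliability reported by a Bayesian Bradley-Terry model is correct. The setting is a large cohort with a budget of $K$ comparisons per item, of which $d$ are chosen at random. The threshold is $d\approx\sqrt K$. Under balanced closest-pair selection, Posterior Separation Reliability (PSR) reports an unreliability of order $1/K$. If $d=K^\alpha$ with $\alpha<1/2$, the true unreliability is $K^{-2\alpha+o(1)}$ for every smooth, light-tailed, non-Gaussian population, even when the Gaussian prior has the correct variance. Without random comparisons it is at least of order $1/\log^2K$. If $1/2<\alpha<1$, the posterior variance matches the true error under every selection rule, and closest-pair selection attains the smallest possible mean squared error. We also find the reliability reported for judges who toss coins. Under $\varepsilon$-greedy balanced entropy selection, PSR pooled over the experiment converges to $1-\varepsilon$, the proportion of pairs chosen adaptively.

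## 1 Introduction

In comparative judgement (CJ), assessors decide which of two pieces of work is better, and a Bradley-Terry model turns their decisions into scores. The scores are accompanied by a reliability coefficient, which compares their spread with their estimated uncertainty. This coefficient is used to decide whether enough judgements have been collected.

A comparison is most informative when the two items are close, so adaptive CJ pairs items with similar current scores [2]. Bramley [3] found by simulation that this gives high reliability even when the outcomes are random. According to Hamilton and Tawn [5], such findings led one CJ platform to reduce its adaptivity and another to stop developing an adaptive scheme.

Jayasinghe et al. [1] approach the problem with a Bayesian Bradley-Terry model (BBTM). They introduce PSR as a measure of reliability that needs no ground truth, and find that entropy selection usually ranks best. They prove convergence for a fixed number of items when every pair has positive long-run frequency, which they arrange by $\varepsilon$-greedy exploration. In a large assessment, however, most pairs are never compared.

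Three questions remain for large cohorts: (i) whether PSR is correct under adaptive selection; (ii) how much exploration is needed to make it correct; and (iii) whether that exploration removes the benefit of adaptivity. The contributions of this paper are as follows.

- **A lower bound for every selection rule.** The closer the selected comparisons are to even, the more slowly the prior is forgotten (Theorem 1). This also holds for a hierarchical prior.
- **A guarantee for every selection rule.** Slightly more than $\sqrt K$ random comparisons per item make the posterior variance match the true error (Theorem 2).
- **The square-root law.** For balanced closest-pair selection, PSR understates the error by an unbounded factor below this threshold. Above it, PSR is correct and the error is optimal, including its constant (Theorem 3).
- **Exact limits for coin-toss judges.** Pooled PSR tends to $1-\varepsilon$ under $\varepsilon$-greedy selection. If the random comparisons all come first, the final PSR tends to $2(1-\varepsilon)/(2-\varepsilon)$ (Theorem 4).

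Section 2 reviews earlier work, and Section 3 defines the model, selection methods and reliability measures. Section 4 contains the results and proofs. Section 5 discusses their scope, and Section 6 concludes.

## 2 Background and Literature Review

### 2.1 Adaptive Comparative Judgement and Separation Reliability

Bramley and Vitello [4] confirmed the inflation of Scale Separation Reliability with real essays. Kimbell [6] reviews the ensuing debate, and Crompvoets et al. [7] study the bias of the coefficient by simulation. The closest earlier work is that of Hamilton and Tawn [5]. They explain why adaptive schedules increase the bias of penalised estimates, and propose a bootstrap correction that they evaluate by simulation. Bolsinova et al. [8] report a similar inflation for Elo ratings.

### 2.2 Inference under Adaptive Selection

The convergence theorems of [1] and of He et al. [9] keep the number of items fixed. Du et al. [10] prove Bernstein-von Mises theorems for adaptive data in fixed dimension. They note that Bayesian intervals can still lack frequentist validity, and that the prior is forgotten slowly for rarely sampled bandit arms. The slow rate found here occurs even when all items are compared equally often. Lin et al. [11] show that worst-case adaptivity can inflate the error of a regression coefficient by a factor of the dimension. Simchowitz et al. [12] bound the effect of a misspecified prior on bandit rewards.

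To our knowledge, earlier work gives neither a rate or limit for reliability inflation in CJ, nor the amount of randomisation that removes it.

### 2.3 Sources of the Proof Techniques

Lemma 1 uses the standard regret bound for Bayesian prediction [13]. Lemma 2 combines Stein's characterisation of the Gaussian law with a deformation argument of Mermin-Wagner type [14]. The coupling in Lemma 3 is familiar from interface models [15]. Lemmas 4 and 5 adapt the arguments of Cheeger and Moser. Lemma 8 uses the Hilbert matrix as in [16]. The relation between accumulated prediction error and model dimension, used in Theorem 4, is the basis of predictive least squares [17].

## 3 Methodology

### 3.1 Bayesian Bradley Terry Model

There are $N$ items, with $N$ even, and $T=NK$ comparisons, where $K\ge3$ is an integer. Step $t$ compares items $i_t$ and $j_t$, with $y_t=1$ if $i_t$ wins and $y_t=0$ otherwise. Put $x_t=e_{i_t}-e_{j_t}$ and $\sigma(z)=1/(1+e^{-z})$. The log likelihood is
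$$\ell_t(\theta)=\sum_{l\le t}\big[y_l\,x_l\cdot\theta-\log(1+e^{x_l\cdot\theta})\big].$$

The prior $G$ is $\theta\mid\tau\sim\mathcal N(0,\tau^2I)$. We consider two versions.

- The **fixed prior** has constant $\tau$, as in the theory of [1]. We write $\lambda=\tau^{-2}$.
- The **hierarchical prior** gives $\tau$ a density of bounded support, positive and continuous at the population standard deviation. The half-$t$ prior of [1], truncated at a large value, is an example.

Let $\pi_t$ be the posterior after $t$ steps and $\mathbb E_t$ its expectation. At step $t$, the predictive win probabilities are $p_{ij}=\mathbb E_{t-1}\sigma(\theta_i-\theta_j)$, and $\hat p_t$ is the value for the selected pair.

### 3.2 Pair Selection Methods

Independently of everything else, step $t$ is **random** with a preassigned probability $\varepsilon_t$, and its pair is then uniform. Otherwise it is **adaptive**, and any rule based on the history chooses the pair. The exploration level is $d=N^{-1}\sum_t\varepsilon_t$. The **$\varepsilon$-greedy** schedule has $\varepsilon_t=\varepsilon$. A **warm start** makes exactly the first $dN$ steps random, with $d$ an integer.

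A rule is **balanced** if its adaptive steps form rounds in which each item is used once, and it repeats an earlier adaptive pair only when no new pair of unused items remains. There are at most $2K$ rounds. Any $2K+1$ unused items therefore contain a new pair, and there are at most $2K^2$ repeats in total.

A **balanced closest-pair rule** chooses the permitted pair that minimises one of
$$|p_{ij}-\tfrac12|,\qquad |\mathbb E_{t-1}(\theta_i-\theta_j)|,\qquad \frac{|\mathbb E_{t-1}(\theta_i-\theta_j)|}{\sqrt{\operatorname{Var}_{t-1}(\theta_i-\theta_j)+8/\pi}}.$$
These are entropy selection, closest-score selection, and entropy selection with the MacKay approximation used in [1]. Ties are broken arbitrarily.

### 3.3 Reported and True Reliability

Let $\Pi$ be the projection that subtracts the average coordinate. Define
$$m_t=\mathbb E_t\Pi\theta,\qquad S_t=|m_t|^2/N,\qquad V_t=\mathbb E_t|\Pi\theta-m_t|^2/N.$$
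We omit the subscript when $t=T$. The reported reliability is $\mathrm{PSR}=1-V/S$.

If $\theta^*$ is the true score vector, the true error and true reliability are
$$M=|m-\Pi\theta^*|^2/N,\qquad R=\max(\rho,0)^2,$$
where $\rho$ is the correlation of $m$ and $\theta^*$ across items. Thus $1-R$ is the squared distance from $\Pi\theta^*$ to the ray through $m$, divided by $|\Pi\theta^*|^2$. If $m=0$, set $R=0$ and $\mathrm{PSR}=-\infty$.

We measure how uneven the selected comparisons are by
$$W=\frac1N\sum_{t\le T}\mathbb E(2\hat p_t-1)^2,\qquad D=W+\log K.$$

## 4 Reliability of the Bayesian Bradley Terry Model

Comparisons between close items say little about a smooth distortion of the whole scale. A distortion of size $\eta$ costs only $O(\eta^2D)$ in log likelihood per item. If it moves the population towards the prior, it gains order $\eta$ in log prior probability per item. The posterior is therefore distorted by at least order $1/D$, and its variance need not show this. Random comparisons resist such distortions and limit them to about $1/d$. This is smaller than the posterior standard deviation, of order $K^{-1/2}$, once $d$ exceeds $\sqrt K$. This section makes both arguments rigorous.

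### 4.1 Assumptions

Assumption 1 always holds, together with either Assumption 2 or Assumption 3.

1. **Adaptive sampling.** Pair selection depends on $\theta^*$ only through the history. Given $\theta^*$, the history and the pair, $y_t$ is Bernoulli with mean $p_t^*=\sigma(x_t\cdot\theta^*)$.
2. **Regular population.** The $\theta_i^*$ are independent with a sub-Gaussian density $f=e^{-\varphi}$ of mean $0$ and variance $s^2$, where $\varphi''$ is continuous and bounded. Centred finite Gaussian mixtures and skew-normal laws are examples.
3. **Coin tosses.** $\theta^*=0$.

Constants $c,C>0$ may depend on $f$, the prior, and fixed parameters in a statement. They do not depend on $N$, $K$, $d$ or the rule unless we say so. For a random vector, $\|v\|_q^q=\mathbb E\,N^{-1}\sum_i|v_i|^q$, where the expectation includes any posterior draw. Bernoulli relative entropy is written $\mathrm{kl}$. It satisfies
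$$2(p-p')^2\le \mathrm{kl}(p,p'),\qquad \mathrm{kl}(\sigma(z),\sigma(z'))\le (z-z')^2/8.\tag{1}$$

For the fixed prior, $\pi_t\propto e^{-U_t}$ with $U_t=\lambda|\theta|^2/2-\ell_t$. Its mean is $m_t$, its covariance is denoted $\Sigma_t$, and the Hessian of $U_t$ is
$$H_t(\theta)=\lambda I+\sum_{l\le t}\sigma'(x_l\cdot\theta)x_lx_l^\top.$$
Let $\nu_i$ count the comparisons of item $i$ so far, and let $\nu_*$ be the largest count at time $T$. We use the following standard facts.

**(F1)** Integration by parts gives $\mathbb E_t[F\cdot\nabla U_t]=\mathbb E_t\operatorname{div}F$ for locally Lipschitz fields of polynomial growth. Constant fields give $|m_{t,i}|\le\tau^2\nu_i$. The fields $\Pi\theta-m_t$ and $\nabla U_t$, with Cauchy-Schwarz, give $(N-1)^2\le NV_t\,\mathbb E_t\operatorname{tr}H_t$. Hence
$$V\ge(1-1/N)^2/(\lambda+K/2).\tag{2}$$

**(F2)** The Brascamp-Lieb inequality [18] gives $\Sigma_t\preceq\mathbb E_tH_t^{-1}\preceq\tau^2I$, and $\operatorname{Var}_tX\le\tau^2$ for 1-Lipschitz $X$. If also $X\ge0$, it follows that $\mathbb E_t(X-(\mathbb E_tX^2)^{1/2})^2\le2\tau^2$.

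**(F3)** By Talagrand's inequality [19], any law $\pi'$ can be coupled with $\pi_t$ at mean squared distance at most $2\tau^2\mathrm{KL}(\pi'\|\pi_t)$.

**(F4)** $H_t^{-1}$ commutes with $\Pi$ and has nonnegative entries with row sums $\tau^2$.

**(F5)** Suppose the rule is balanced, $N\ge K^3$ and $t=kN\ge N$. Let $n_{ij}$ count the comparisons of a pair. Moment bounds for independent Bernoulli sums, and the bound on repeats, give
$$\|\nu-2k\mathbf 1\|_q\le C\sqrt k,\qquad \mathbb E\nu_*^2\le C(K+\log N)^2,\qquad \mathbb E\sum_{i\ne j}n_{ij}^2\le CNk.$$

### 4.2 Foundation Lemmas

Under Assumption 2, let $g$ be the $\mathcal N(0,\tau^2)$ density for the fixed prior and the $\mathcal N(0,s^2)$ density for the hierarchical prior. Put $w=\log(f/g)$ and $J=\mathrm{KL}(f\|g)$. In both cases the prior density satisfies
$$G\ge g^{\otimes N}/(CN).\tag{3}$$
For the hierarchical prior, this follows by keeping only $\tau\in[s,s+s/N]$.

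**Lemma 1. True gaps are small when predicted gaps are small.** *Under Assumption 2, for either prior and every design, $\sum_t\mathbb E(2p_t^*-1)^2\le CND$.*

*Proof.* The predictive probabilities of the observed outcomes multiply to $\int e^{\ell}\,dG$. Let $q=\mathcal N(\theta^*,I/K)$. By (3) and Jensen's inequality,
$$\sum_t\mathbb E\,\mathrm{kl}(p_t^*,\hat p_t)\le\log(CN)+\mathbb E\,\mathrm{KL}(q\|g^{\otimes N})+\sum_t\mathbb E\!\int\mathrm{kl}(p_t^*,\sigma(x_t\cdot\theta))\,q(d\theta).$$
The middle term is $O(N\log K)$, and the last is at most $T/(4K)$ by (1). Finally, $(2p_t^*-1)^2\le2(2\hat p_t-1)^2+4\,\mathrm{kl}(p_t^*,\hat p_t)$. ∎

Let $\tilde\theta$ be a draw from $\pi_T$, independent of $\theta^*$ given the data. The true vector typically lies in a set of prior mass about $e^{-NJ}$. The next lemma shows that $\tilde\theta$ avoids all sets this small.

**Lemma 2. The posterior is pulled towards the prior.** *Under Assumption 2, suppose $f\ne g$ and fix $a\in(0,1)$. There are $c,C$ such that, with $\delta=c/D$ and $N\ge CD^2$,*
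$$G(A)\le e^{-N(J-\delta)}\quad\Longrightarrow\quad \mathbb P(\tilde\theta\in A)\le a$$
*for every Borel set $A$, either prior and every design.*

*Proof.* There is a smooth compactly supported $\psi$ with $|\psi|,|\psi'|\le1$ and
$$\kappa:=\int f\,(\psi'+\psi g'/g)>0.$$
Otherwise $f'=fg'/g$, which forces $f=g$. For $0<\eta\le1/2$, the map $z\mapsto z+\eta\psi(z)$ is a diffeomorphism. Put $\theta_i'=\theta_i^*+\eta\psi(\theta_i^*)$, and let $f_\eta$ be its density. A change of variables gives
$$\mathrm{KL}(f_\eta\|g)\le J-\kappa\eta+C\eta^2.$$

Let $P$ be the law of $(\theta',\text{data},\tilde\theta)$. Let $Q$ be the law obtained by drawing $\theta'$ from $G$, generating the data from $\theta'$ with the same design, and drawing $\tilde\theta$ from the posterior. Under $Q$, $\tilde\theta$ has law $G$. The selection probabilities cancel, so (3) gives
$$\log\frac{dP}{dQ}\le\log(CN)+\sum_i\log\frac{f_\eta}{g}(\theta_i')+\sum_t\mathrm{kl}(p_t^*,\sigma(x_t\cdot\theta'))-\sum_t(y_t-p_t^*)\,x_t\cdot(\theta'-\theta^*).$$
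The first sum has variance $O(N)$. Moreover,
$$(x_t\cdot(\theta'-\theta^*))^2\le\eta^2\min\{(x_t\cdot\theta^*)^2,4\}\le C\eta^2(2p_t^*-1)^2.$$
By Lemma 1, the second sum, which is nonnegative, has mean at most $C\eta^2ND$. The third is a martingale with variance at most $C\eta^2ND$.

Take $\eta=c'/D$ with $c'$ small, and $\delta=\kappa\eta/8$. The first sum then has mean at most $N(J-7\delta)$, and the second exceeds $N\delta$ with probability at most $a/2$. For $N\ge CD^2$ we have $\log(CN)\le N\delta$. Chebyshev's inequality for the first and third sums now gives
$$P\big(\log\tfrac{dP}{dQ}>N(J-3\delta)\big)\le a/2+C/(N\delta^2).$$
Therefore $\mathbb P(\tilde\theta\in A)\le a/2+C/(N\delta^2)+e^{N(J-3\delta)}G(A)\le a$. ∎

Lemmas 3 to 7 use the fixed prior.

**Lemma 3. Coupling two posteriors.** *Fix the history up to time $t$. Let $\pi'\propto e^{\chi}\pi_t$ have finite moments of all orders, with $\nabla\chi$ globally Lipschitz. There is a coupling $\theta\sim\pi_t$, $\theta'\sim\pi'$ such that $\xi=\theta-\theta'$ satisfies*
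$$\mathbb E\big[\nabla\Psi(\xi)\cdot(\nabla U_t(\theta)-\nabla U_t(\theta'))\big]=-\mathbb E\big[\nabla\Psi(\xi)\cdot\nabla\chi(\theta')\big]\tag{4}$$
*for every $C^1$ function $\Psi$ with polynomially bounded gradient. In particular:*

*(i) Under Assumption 2 one may take $\theta'=\theta^*$ and $\chi=\sum_iw(\theta_i)$. Averaging over the history, $\mathbb E\sum_ie^{c\theta_i^2}\le CN$.*

*(ii) If each item is used at most once in steps $t+1,\dots,t'$, then $\Sigma_{t'}\preceq e^{2\tau^2}\mathbb E_tH_t^{-1}$.*

*Proof.* Run stationary Langevin diffusions for the two laws with the same Brownian motion. Their difference is differentiable in time, with derivative $-\nabla U_t(\theta)+\nabla U_t(\theta')-\nabla\chi(\theta')$. The quantity $\mathbb E\Psi(\xi)$ stays bounded, so the joint law averaged over $[0,n]$ satisfies (4) up to $O(1/n)$. These averaged laws have fixed marginals, which gives tightness and uniform integrability. Any limit point satisfies (4).

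For even $q$, take $\Psi=\sum_i\xi_i^q/q$. Each comparison contributes a nonnegative term to the left of (4), because $\sigma$ is increasing. Hölder's inequality gives
$$\|\xi\|_q\le\tau^2\|\nabla\chi(\theta')\|_q.\tag{5}$$

In (i), $\pi'$ is the conditional law of $\theta^*$. Since $|w'(z)|\le C(1+|z|)$, (5) gives $\|\theta\|_q\le C\sqrt q$ with $C$ independent of $q$. This implies the exponential bound.

In (ii), take $\chi=\ell_{t'}-\ell_t$ and let $q\to\infty$ to obtain $|\xi|_\infty\le\tau^2$. Since $\sigma'(z+z')\ge e^{-|z'|}\sigma'(z)$, we have $H_{t'}(\theta')\succeq e^{-2\tau^2}H_t(\theta)$. Apply (F2). ∎

**Lemma 4. Random comparisons connect the scale.** *Suppose the expected number of random steps up to time $t$ is $dN$, with $d\ge1$. There is a random $\Xi\ge0$ with $\mathbb E\,\Xi\le CNe^{-cd}$ such that, for all $v$,*
$$|\Pi v|^2\le\frac Cd\sum_{l\text{ random}}(x_l\cdot v)^2+\Xi\,|v|_\infty^2.\tag{6}$$
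*If $\sigma'(x_l\cdot\theta)\ge\omega$ for all but $n$ random steps, then, for all $z$,*
$$|\Pi H_t(\theta)^{-1}z|^2\le C|z|^2/(\omega d)^2+C(n+\Xi)|z|_\infty^2.\tag{7}$$

*Proof.* For a set $A$ of at most $N/2$ items, the expected number of random pairs leaving $A$ is at least $d|A|$. By Chernoff's bound, fewer than $d|A|/2$ leave with probability at most $e^{-d|A|/8}$. Put $\gamma=e^{-d/16}$ and use $\binom Nj\le(e/\gamma)^j$ for $j\ge\gamma N$. Outside an event of probability $Ce^{-cd}$, every such $A$ has at least $\frac d2(|A|-\gamma N)$ leaving pairs. On the exceptional event, take $\Xi=N$.

Otherwise, let $v\in[0,1]^N$ vanish on at least half of the items. Integrating over the level sets of $v^2$ gives
$$\frac d2(|v|^2-\gamma N)\le\sum_{l\text{ random}}|v_{i_l}^2-v_{j_l}^2|\le8\sum_{l\text{ random}}(x_l\cdot v)^2+\frac1{16}\sum_i\nu_i'v_i^2,$$
where $\nu_i'$ counts random comparisons and has mean $2d$. The last term is at most $\frac d4|v|^2+\sum_i(\nu_i'-4d)_+$, and this sum has mean at most $CNe^{-cd}$. For general $v$, subtract a median and apply this bound to the rescaled positive and negative parts. This proves (6).

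For (7), put $v=H_t^{-1}z$. By (F4), $|v|_\infty\le\tau^2|z|_\infty$ and $\sum_l\sigma'(x_l\cdot\theta)(x_l\cdot v)^2\le|\Pi v|\,|z|$. Substitute these in (6) and solve for $|\Pi v|$. ∎

**Lemma 5. Contraction under exploration.**

*(i) Under Assumption 2, for every design with $d\ge1$, the coupling of Lemma 3(i) at time $T$ satisfies $\|\Pi(\theta-\theta^*)\|_2\le e^{C\sqrt{\log2d}}/d$.*

*(ii) Under Assumption 3, suppose the rule is balanced, $N\ge K^3$, and $\sum_{l\le t}\varepsilon_l\ge\varepsilon t$ for a fixed $\varepsilon>0$. Put $k=\max(1,t/N)$ and $\beta=\sum_{l\le t}(y_l-\frac12)x_l$. For $\theta\sim\pi_t$ and each even $q$, we have $\|\beta\|_q\le C\sqrt k$ and $\|\Pi\theta\|_q\le C/\sqrt k$.*

*Proof.* The bound on $\beta$ follows from Burkholder's inequality and (F5). Put $\xi=\theta-\theta^*$ and $F=\nabla\Psi(\xi)$. By (4) in case (i), and (F1) in case (ii),
$$\mathbb E\sum_l(x_l\cdot F)(\sigma(x_l\cdot\theta)-p_l^*)+\lambda\,\mathbb E[F\cdot\xi]=\mathbb E[F\cdot b]+\iota\,\mathbb E\operatorname{div}F.\tag{8}$$
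Here $b_i=-w'(\theta_i^*)$ and $\iota=0$ in case (i), while $b=\beta$ and $\iota=1$ in case (ii). Taking $F_i=\xi_i^{q-1}$ gives
$$\|\xi\|_q\le C(1+\|b\|_q).\tag{9}$$
This settles (ii) when $t<N/\varepsilon$. Otherwise, in case (ii), let $d\ge\varepsilon k$ denote the exploration level up to time $t$.

Fix an integer $p\ge2$. Let $[z]$ be $z$ clipped to $[-1,1]$, let $X'(z)=[z]^{2p-1}$, and take
$$\Psi(\xi)=\min_\mu\sum_iX(\xi_i-\mu).$$
This function is convex and is a minimum of functions with uniformly bounded Hessians, so its gradient is Lipschitz. With $\mu$ a minimiser and $u_i=[\xi_i-\mu]$,
$$F_i=u_i^{2p-1},\qquad\sum_iF_i=0,\qquad\operatorname{div}F\le(2p-1)\sum_iu_i^{2p-2}.$$
Every term on the left of (8) is therefore nonnegative.

Put $v_i=u_i|u_i|^{p-1}$ and $r=2-1/p$. The identity $\sum_i F_i=0$ says that $v_+^r$ and $v_-^r$ have the same average. If the average $\bar v$ is negative, then
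$$|\bar v|\le(\operatorname{avg}v_-^r)^{1/r}=(\operatorname{avg}v_+^r)^{1/r}\le|\Pi v|/\sqrt N.$$
The positive case is symmetric. Hence $|v|^2\le2|\Pi v|^2$.

If $|x_l\cdot\theta^*|\le2B$, the term of step $l$ in (8) is at least
$$ce^{-2B}(x_l\cdot F)(x_l\cdot u)\ge ce^{-2B}(x_l\cdot v)^2.$$
The second inequality is Cauchy-Schwarz for $\int|z|^{p-1}dz$. Random pairs are independent of $\theta^*$, so the expected number of them with $|x_l\cdot\theta^*|>2B$ is at most $2dN\,\mathbb P(|\theta_1^*|>B)$. Combining (6) and (8) yields
$$\|u\|_{2p}^{2p}\le\frac{Ce^{2B}}d\Big(\|b\|_{2p}\|u\|_{2p}^{2p-1}+\iota\|u\|_{2p}^{2p-2}\Big)+Ce^{-cd}+C\,\mathbb P(|\theta_1^*|>B).$$
In case (i), choose $B=C\sqrt{\log2d}$ so that the last probability is at most $d^{-2p}$. Then $\|u\|_{2p}\le Ce^{2B}/d$. In case (ii), take $B=0$ to get $\|u\|_{2p}\le C/\sqrt k$.

It remains to remove the clipping. Since $\sum_i F_i=0$, at least half of the $\xi_i$ exceed $\mu-1$, and at least half are below $\mu+1$. Thus $\xi-\mu\mathbf 1$ also satisfies (9). With $p=2q$, Cauchy-Schwarz gives
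$$\|\Pi\xi\|_q\le2\|\xi-\mu\mathbf 1\|_q\le2\|u\|_q+2\|\xi-\mu\mathbf 1\|_{2q}\|u\|_{2p}^2.$$
Both claims follow. ∎

**Lemma 6. Balanced rules give small posterior variance.** *Suppose $N\ge K^3$ and a balanced rule has completed $r\ge1$ rounds. Fix $\theta$, put $Z=\sum_ie^{4|\theta_i|}$, and let $h_1\le\dots\le h_N$ be the eigenvalues of $H_t(\theta)$. There is $n_0\le CZ/r$ with $\sum_{j>n_0}h_j^{-2}\le CZ/r^2$. In particular, $\operatorname{tr}H_t^{-1}\le CZ/r$.*

*Proof.* Keep only the completed rounds, and lower the weight of each comparison to $\omega_l=\frac14e^{-|\theta_{i_l}|-|\theta_{j_l}|}$. Write the resulting Laplacian as $Q-A$, with $Q$ the diagonal matrix of weighted degrees. Jensen's inequality gives
$$\sum_iQ_{ii}^{-2}\le r^{-3}\sum_i\sum_{l\ni i}\omega_l^{-2}\le16Z/r^2.$$
The repeats contribute a matrix of rank at most $4K^2\le8Z/r$ to $Q^{-1/2}AQ^{-1/2}$. The rest has squared Frobenius norm at most $r\sum_iQ_{ii}^{-2}$. So this matrix has $n_0\le CZ/r$ eigenvalues above $1/2$.

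Hence $H_t\succeq Q/2$ on a subspace of codimension $n_0$. By the min-max principle, $h_{n_0+j}$ is at least half of the $j$th smallest $Q_{ii}$. This proves the first bound. The trace bound follows from $h_j\ge\lambda$, $Z\ge N$ and Cauchy-Schwarz. ∎

**Lemma 7. Closest pairs are nearly even.** *Let $N\ge K^6$ and use a balanced closest-pair rule. At an adaptive step, let $n_t$ be the number of unused items. For entropy selection, let $v_t$ be the $(n_t/2)$th largest diagonal entry of $\Sigma_{t-1}$. For the other two rules, let $v_t$ be the larger variance of the two selected items. Then*
$$\mathrm{kl}(\tfrac12,\hat p_t)\le C(K\nu_*/n_t)^2+Cv_t^2.\tag{10}$$
*The first terms have expected sum at most $CK^3(K+\log N)^2\le CN$. Under Assumption 2 with a warm start, $W\le d+C\log K$.*

*Proof.* For a pair $(i,j)$, put $\Delta=m_{t-1,i}-m_{t-1,j}$. Jensen's inequality, (1) and (F2) give
$$\min(p_{ij},1-p_{ij})\ge ce^{-|\Delta|},\qquad\mathrm{kl}(\tfrac12,p_{ij})\le\tfrac18\mathbb E_{t-1}(\theta_i-\theta_j)^2.\tag{11}$$
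Taylor's theorem gives $|2p_{ij}-1|\le|\Delta|/2+C(\Sigma_{ii}+\Sigma_{jj})$. Use this and the first bound in (11) when $|\Delta|\le1$, and use the second bound otherwise. The result is
$$\mathrm{kl}(\tfrac12,p_{ij})\le C(\Delta^2+\Sigma_{ii}^2+\Sigma_{jj}^2).$$
If $n_t<4K+2$, then (10) follows from (F1) and (F2).

Otherwise, take the $n_t/2$ unused items of smallest variance. Sort them by posterior mean and divide them into consecutive groups of $2K+1$. By (F1), some group has range at most $CK\nu_*/n_t$, and it contains a permitted pair. Entropy selection chooses a pair with no larger $\mathrm{kl}$. The other rules choose a pair whose $|\Delta|$ is larger by at most a constant factor, since $\operatorname{Var}_{t-1}(\theta_i-\theta_j)\le2\tau^2$. This proves (10). The bound on the sum follows from (F5) and $\sum_tn_t^{-2}\le CK$.

With a warm start, Lemma 3(ii) bounds the sum of $v_t^2$ over round $r+1$ by $C\,\mathbb E_t\operatorname{tr}H_t^{-1}$, evaluated at the start of that round. By Lemmas 3(i) and 6, this has mean at most $CN/\max(r,1)$. Sum over the rounds and use (1). Each random step adds at most $1/N$ to $W$. ∎

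**Lemma 8. Every large set contains an almost even pair.** *Fix $K$ and $\gamma>0$. For either prior, any history and large $N$, every set of at least $\gamma N$ items contains a pair with $|2p_{ij}-1|\le C_{K,\gamma}/\log\log N$.*

*Proof.* Conditionally on $\tau$, apply (F1) with $F=\theta$ and use $z\sigma(-z)\le1$. This gives $\mathbb E_t|\theta|^2\le C(N+T)$. So half of the given items have second moment at most $C_{K,\gamma}$. Every tournament on $n$ vertices has a transitive subtournament on at least $\log_2n$ vertices. We can therefore label $r\ge\log_2(\gamma N/2)$ of these items so that $p_{ij}\ge1/2$ whenever $i<j\le r$.

The matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$, by Hilbert's inequality. Expanding the sine of a difference gives, for $\omega>0$,
$$\sum_{i\ne j}\frac{\sin\omega(\theta_i-\theta_j)}{j-i}\le2\pi\omega\sqrt r\Big(\sum_{i\le r}\theta_i^2\Big)^{1/2}.$$
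Now use $2\sigma(z)-1=2\int_0^\infty\sin(\omega z)/\sinh(\pi\omega)\,d\omega$ and take posterior expectations. We obtain $\sum_{i<j}(2p_{ij}-1)/(j-i)\le C_{K,\gamma}\,r$. Since $\sum_{i<j}1/(j-i)\ge cr\log r$, the claim follows. ∎

### 4.3 Main theorems

**Theorem 1. A lower bound for every design.** *Under Assumption 2, fix $a\in(0,1)$. There are $c,C$ such that, for every design with $N\ge CD^2$, each of the following holds with probability at least $1-a$.*

*(i) If the prior is fixed and $f\ne g$, then $M+V\ge c/D^2$.*

*(ii) If $f$ is not Gaussian, and the prior is hierarchical or is fixed with $\tau=s$, then*
$$\min(R,\mathrm{PSR})\le1-c/D^2.$$

*Proof.* We use a bounded number of events, each of probability at least $1-a$, and rescale $a$ at the end. Take $\delta$ from Lemma 2, and enlarge $C$ so that $N\delta^2$ is large.

(i) Let $A=\{\theta:\sum_iw(\theta_i)\ge N(J-\delta)\}$. Markov's inequality gives $G(A)\le e^{-N(J-\delta)}$, so by Lemma 2 we may assume $\tilde\theta\notin A$. By Chebyshev's inequality, we may also assume $\sum_iw(\theta_i^*)\ge N(J-\delta/2)$ and $|\theta^*|^2\le2s^2N$. Since $|w'(z)|\le C(1+|z|)$, these events imply $|\tilde\theta-\theta^*|^2\ge c\delta^2N$.

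Centring removes a term of expectation $\tau^2+s^2$, so we may assume the same bound for $|\Pi(\tilde\theta-\theta^*)|^2$. Given $\theta^*$ and the data, this quantity has mean $N(M+V)$. It is therefore at most $N(M+V)/a$ with probability at least $1-a$. This proves (i).

(ii) Put $u(\theta)=s\sqrt N\,\Pi\theta/|\Pi\theta|$ and $\Phi(\theta)=\sum_i\varphi(\theta_i)$. Then
$$|\Phi(\theta)-\Phi(\theta')|\le C(\sqrt N+|\theta|+|\theta'|)\,|\theta-\theta'|.\tag{12}$$
Write $\mathrm{Ent}$ for differential entropy, so that $J=\mathrm{Ent}(g)-\mathrm{Ent}(f)$.

Let $z\sim g^{\otimes N}$. By spherical symmetry, $u(z)$ has the same law as $u(\theta)$ under $G$. It is independent of $|z-u(z)|$, whose second moment is at most $3s^2$. The event $|z-u(z)|\le3s$ thus has probability at least $2/3$. On this event, (12) gives
$$\log(f^{\otimes N}/g^{\otimes N})(z)\ge N\,\mathrm{Ent}(g)-\Phi(u(z))-C\sqrt N.$$
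The likelihood ratio has mean one, so
$$\int e^{-\Phi(u(\theta))}\,dG\le e^{-N\,\mathrm{Ent}(g)+C\sqrt N}.$$
Consequently $A=\{\theta:\Phi(u(\theta))\le N(\mathrm{Ent}(f)+\delta/2)\}$ has $G(A)\le e^{-N(J-\delta)}$. By Lemma 2 we may assume $\tilde\theta\notin A$.

Since $f$ has a finite fourth moment, $\mathbb E|\theta^*-u(\theta^*)|^2\le C$. By Chebyshev's inequality and (12), we may assume $\Phi(u(\theta^*))\le N(\mathrm{Ent}(f)+\delta/4)$. Then (12) implies
$$|u(\tilde\theta)-u(\theta^*)|^2\ge c\delta^2N.$$
The case $m=0$ is trivial. Otherwise,
$$|u(m)-u(\theta^*)|^2\le4s^2N(1-R),\qquad|u(\tilde\theta)-u(m)|^2\le4s^2N\frac{|\Pi\tilde\theta-m|^2}{|m|^2}.$$
The last ratio has conditional mean $V/S=1-\mathrm{PSR}$. Markov's inequality gives $(1-R)+(1-\mathrm{PSR})\ge c\delta^2$, as required. ∎

**Theorem 2. Exploration makes the posterior calibrated.** *Under Assumption 2 and any fixed prior, every design with $d\ge1$ satisfies*
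$$\mathbb E\big(\sqrt M-\sqrt V\big)^2\le\frac{e^{C\sqrt{\log2d}}}{d^2}+\frac CN.$$
*If $K\to\infty$, $N/K\to\infty$ and $d\ge K^\alpha$ for a fixed $\alpha>1/2$, then*
$$M=(1+o_P(1))\,V,\qquad1-R=(1+o_P(1))\,\frac V{S+V}.$$

*Proof.* Use the coupling of Lemma 3(i). The lengths $|\Pi\theta^*-m|$ and $|\Pi\theta-m|$ differ by at most $|\Pi(\theta-\theta^*)|$, which Lemma 5(i) controls. By (F2), $\mathbb E(|\Pi\theta-m|-\sqrt{NV})^2\le2\tau^2$. This proves the inequality.

In the stated limit, its right side is $o(1/K)$, while $V\ge c/K$ by (2). So $M/V\to1$ in probability. By (F2), the component of $\Pi\theta-m$ along $m$ has second moment at most $\tau^2$. The component of $\Pi\theta^*-m$ along $m$ is therefore $o_P(\sqrt{NV})$. Hence $|\Pi\theta^*|^2=(1+o_P(1))N(S+V)$, and the squared distance from $\Pi\theta^*$ to the ray through $m$ is $(1+o_P(1))NV$. ∎

**Theorem 3. The square-root law.** *Under Assumption 2 and a fixed prior, use a balanced closest-pair rule with a warm start. Let $K\to\infty$ with $N\ge K^6$.*

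*(i) Suppose $f$ is not Gaussian, $\tau=s$ and $d=o(\sqrt K)$. For each $a\in(0,1)$ and all large $K$, with probability at least $1-a$,*
$$\frac cK\le1-\mathrm{PSR}\le\frac CK,\qquad\text{but}\qquad1-R\ge\frac c{(d+\log K)^2}.$$
*If $d=\lceil K^\alpha\rceil$ with $0<\alpha<1/2$, then $1-R=K^{-2\alpha+o_P(1)}$.*

*(ii) If $d=\lceil K^\alpha\rceil$ with $1/2<\alpha<1$, then for every $f$ and $\tau$,*
$$K(1-R)\to2/s^2,\qquad K(1-\mathrm{PSR})\to2/s^2$$
*in probability, and $K\,\mathbb EM\to2$. No design and estimator achieve a smaller limit for $K\,\mathbb EM$.*

*Proof.* For large $K$, at least $K$ rounds are completed. Lemmas 3(i) and 6 give $\mathbb EV\le C/K$ and $\mathbb ES\le C$. Inequality (2) gives $V\ge(2-o(1))/K$, and Lemma 7 gives $D\le d+C\log K$.

(i) The prior mass of $\{|\Pi\theta|^2\le\gamma N\}$ is at most $(C\gamma)^{(N-1)/2}$, which is below $e^{-NJ}$ for small $\gamma$. Lemma 2 and $|\Pi\tilde\theta-m|^2=O_P(N/K)$ show that $1/S=O_P(1)$. This proves the bounds on PSR.

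Since $D^2=o(K)$, Theorem 1(ii) then forces the lower bound on $1-R$. The matching upper bound for $d=\lceil K^\alpha\rceil$ follows from Theorem 2 and $1-R\le NM/|\Pi\theta^*|^2$.

(ii) We show that $\mathbb E\operatorname{tr}H^{-1}\le(2+o(1))N/K$, where $H=H_T(\theta)$ and $\theta$ is coupled to $\theta^*$ as in Lemma 3(i).

First apply (7) with $\omega=\sigma'(2B)$ and $B=C\sqrt{\log K}$. At most $\sum_i\nu_i\mathbf 1\{|\theta_i|>B\}$ steps have a smaller weight. By Lemma 3(i) and (F5), this count has mean at most $N/K^2$ when $C$ is large. Averaging (7) over vectors $z$ of independent signs gives
$$\mathbb E\operatorname{tr}H^{-2}\le NK^{-2\alpha+o(1)}=o(N/K).\tag{13}$$

Next, write
$$H_{ii}-\frac K2=\lambda+\frac{\nu_i-2K}4-b_i,\qquad b_i=\frac14\sum_{l\ni i}\tanh^2(x_l\cdot\theta/2).$$
The function $\tanh^2(z/2)$ is 1-Lipschitz, so Lemmas 1 and 5(i) give
$$\mathbb E\sum_ib_i\le CND+CNK\|\Pi(\theta-\theta^*)\|_2=o(NK).$$
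Also $b_i^2\le2Kb_i+\nu_i|\nu_i-2K|$. Together with (F5), this shows that $H-\frac K2I$ has expected squared Frobenius norm $o(NK^2)$. For fixed $\eta\in(0,1)$, the number $n_1$ of eigenvalues below $(1-\eta)K/2$ therefore has mean $o(N)$.

With $n_0$ and $Z$ as in Lemma 6, Cauchy-Schwarz gives
$$\operatorname{tr}H^{-1}\le\frac{2N}{(1-\eta)K}+\Big(\frac{Cn_1Z}{K^2}\Big)^{1/2}+\big(n_0\operatorname{tr}H^{-2}\big)^{1/2}.$$
We have $\mathbb EZ\le CN$ and $\mathbb En_0\le CN/K$. By (13), the last two terms have mean $o(N/K)$, which proves the trace bound.

Now (F2) and (2) give $KV\to2$ in $L^1$. Theorem 2 gives $K\,\mathbb EM\to2$, so $S\to s^2$ in probability, and both reliability limits follow.

Finally, under any design, the negative log density of $\theta^*$ given the data has Hessian trace at most $CN+T/2$. The argument for (2) shows that every estimator has $\mathbb EM\ge(1-1/N)^2/(C+K/2)$. ∎

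**Theorem 4. The reliability of coin tosses.** *Suppose Assumption 3 holds and the prior is fixed.*

*(i) Fix $\varepsilon\in(0,1]$ and use the $\varepsilon$-greedy schedule with any balanced rule. As $K\to\infty$ with $N\ge K^6$, the pooled PSR satisfies*
$$1-\frac{\sum_{t<T}V_t}{\sum_{t<T}S_t}\le1-\varepsilon+O_P\Big(\frac1{\log K}\Big),$$
*with equality for balanced entropy selection.*

*(ii) Fix $\varepsilon\in[0,1]$ and use balanced entropy selection with a warm start $d=\lceil\varepsilon K\rceil$. As $N\to\infty$ and then $K\to\infty$,*
$$\mathrm{PSR}\to\frac{2(1-\varepsilon)}{2-\varepsilon}\quad\text{in probability}.$$

*Proof.* **Step 1: the posterior variance.** Suppose $\varepsilon>0$ and $t=kN\ge N$. Lemma 5(ii) applies to both schedules. Put $\Lambda=H_t(0)$. Then
$$\nabla U_t=\Lambda\theta-\beta-\zeta,\qquad|\zeta_i|\le\sum_{l\ni i}|x_l\cdot\theta|^3,$$
where $\beta$ and $\zeta$ are centred. Hölder's inequality gives
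$$\sum_i\zeta_i^6\le C\Big(\sum_i\nu_i^{11}\Big)^{1/2}\Big(\sum_i\nu_i(\Pi\theta)_i^{36}\Big)^{1/2}.$$
So $\|\zeta\|_6\le Ck^{-1/2}$, by (F5) and Lemma 5(ii).

Apply (7), with $\omega=1/4$ and $n=0$, to $\zeta$ clipped to $[-1,1]$. The part removed by clipping has $\|\cdot\|_2$ norm at most $\|\zeta\|_6^3$. Also apply (7) to independent signs. We obtain
$$\|\Lambda^{-1}\zeta\|_2\le Ck^{-3/2},\qquad\mathbb E\operatorname{tr}\Pi\Lambda^{-2}\le CN/k^2.\tag{14}$$

By (F1),
$$m_t=\Lambda^{-1}(\beta+\mathbb E_t\zeta),\qquad NV_t=\operatorname{tr}\Pi\Lambda^{-1}+\mathbb E_t\big[\Lambda^{-1}\zeta\cdot(\Pi\theta-m_t)\big].\tag{15}$$
The last term is $O(N/k^2)$ in $L^1$. Moreover,
$$N-1=\tfrac k2\operatorname{tr}\Pi\Lambda^{-1}+\operatorname{tr}\big(\Pi\Lambda^{-1}(\Lambda-\tfrac k2I)\big).$$
By (F5), $\Lambda-\frac k2I$ has expected squared Frobenius norm $O(Nk)$. Cauchy-Schwarz and (14) now give
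$$\mathbb E|V_t-2/k|\le Ck^{-3/2},\tag{16}$$
and the same bound holds for $N^{-1}\operatorname{tr}\Pi\Lambda^{-1}$. In particular, $\sum_{t<T}V_t=2N\log K+O(N)$ in $L^1$.

**Step 2: the total prediction loss.** The excess log loss of the model over a fair coin is $\mathcal L=-\log\int2^Te^{\ell}\,dG$. The Gibbs variational formula reads
$$\mathcal L=\min_q\Big\{\mathrm{KL}(q\|G)+\int\Big[\sum_t\log\cosh(x_t\cdot\theta/2)-\beta\cdot\theta\Big]dq\Big\},$$
with the minimum at $q=\pi_T$. Choosing $q=\mathcal N(0,I/K)$ shows that $\mathcal L\le\frac N2\log K+CN$ for every history.

The Gaussian law maximises entropy for a given total variance, so $\mathrm{KL}(\pi_T\|G)\ge\frac{N-1}2\log(1/V)-CN$. Lemma 5(ii) gives $\mathbb EV\le C/K$ and $\mathbb E|\beta\cdot m|\le CN$. By Jensen's inequality, $\mathbb E\mathcal L\ge\frac N2\log K-CN$. Hence, whatever the balanced rule,
$$\mathcal L=\tfrac N2\log K+O(N)\quad\text{in }L^1.\tag{17}$$

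**Step 3: proof of (i).** The chain rule gives
$$\mathcal L=\sum_t\mathrm{kl}(\tfrac12,\hat p_t)-\sum_t(y_t-\tfrac12)\operatorname{logit}\hat p_t.$$
For every pair,
$$\big|\mathrm{kl}(\tfrac12,p_{ij})-\tfrac18(m_{t-1,i}-m_{t-1,j})^2\big|\le C\,\mathbb E_{t-1}(\theta_i-\theta_j)^4.$$
This follows from Taylor's theorem when the fourth moment is at most one, and from (11) otherwise. By Lemma 5(ii), the average of $\mathrm{kl}(\frac12,p_{ij})$ over all pairs is $S_{t-1}/4+O(k^{-2})$ in $L^1$.

Replace $\mathbf 1\{t\text{ random}\}\,\mathrm{kl}(\frac12,\hat p_t)$ by its conditional mean, which is $\varepsilon$ times this average. The resulting errors, and the logit terms, are martingale differences. By (11) and (F1) they are at most $C\nu_*$, so their sums have $L^2$ norm $O(\sqrt T(K+\log N))=O(N)$. With (16) and (17), we obtain
$$\varepsilon\sum_{t<T}S_t+4\sum_{t\text{ adaptive}}\mathrm{kl}(\tfrac12,\hat p_t)=\sum_{t<T}V_t+O(N)\quad\text{in }L^1.\tag{18}$$
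The second sum is nonnegative, which proves the inequality in (i).

For entropy selection, put $Y_t=N^{-1}\sum_i(\Sigma_{t-1})_{ii}^8$. Lemma 5(ii) gives $\mathbb EY_t\le Ck^{-8}$. In (10),
$$v_t^2\le(2NY_t/n_t)^{1/4}\le k^{-2}(2N/n_t)^{1/2}+k^2Y_t^{1/2}.$$
Among any $N$ consecutive steps, the adaptive ones have $\sum(N/n_t)^{1/2}\le CN$. The second sum in (18) therefore has mean $O(N)$, which gives equality.

**Step 4: proof of (ii).** Fix $K$ and put $t_0=dN$. If $n_t\ge\gamma N$, the unused items contain $\gamma N/(2K)$ items with no earlier adaptive pair among them. By Lemma 8, $\mathrm{kl}(\frac12,\hat p_t)\to0$ uniformly over these steps as $N\to\infty$. By (10), the other adaptive steps contribute at most $C\gamma NK+o(N)$ in expectation. Since $\gamma$ is arbitrary,
$$\mathbb E\sum_{t>t_0}\mathrm{kl}(\tfrac12,\hat p_t)=o(N).$$

Condition on the history at $t_0$. The conditional expectation of this sum is the relative entropy of the remaining data under coin tossing with respect to the model's predictive law. Under that predictive law, a draw from the final posterior has law $\pi_{t_0}$. By data processing and (F3), $\tilde\theta$ can be coupled with $\theta^\circ\sim\pi_{t_0}$ so that $\mathbb E|\tilde\theta-\theta^\circ|^2=o(N)$.

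By (F2), $|\Pi\theta^\circ|=\sqrt{N(S_{t_0}+V_{t_0})}+O(1)$ in $L^2$. Given the final history, $|\Pi\tilde\theta|^2$ has mean $N(S+V)$. Hence
$$S+V-(S_{t_0}+V_{t_0})\to0\quad\text{in probability}.\tag{19}$$

Suppose $\varepsilon>0$. Given the first $t_0$ pairs, $\beta$ is a linear function of independent signs, with covariance $\Lambda-\lambda I$. So $|\Lambda^{-1}\beta|^2$ has mean $\operatorname{tr}\Pi\Lambda^{-1}-\lambda\operatorname{tr}\Pi\Lambda^{-2}$ and variance at most $2\operatorname{tr}\Pi\Lambda^{-2}$. By (14) to (16), $KS_{t_0}$ and $KV_{t_0}$ both tend to $2/\varepsilon$, while $KV\to2$. By (19), $KS\to4/\varepsilon-2$, which gives the stated limit.

If $\varepsilon=0$, then (19) says that $S+V\to\tau^2$. In expectation, only $o(N)$ coordinates of $\tilde\theta$ and $\theta^\circ$ differ by more than one. So $H_T(\tilde\theta)\succeq e^{-2}H_T(\theta^\circ)$ on a subspace of expected codimension $o(N)$. Since $\theta^\circ$ has the prior law, Lemma 6 and (F2) give $\mathbb EV\le C/K+o(1)$. Thus $\mathrm{PSR}\to1$. ∎

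### 4.4 Corollary

The entropy rule of [1] has no balance constraint. We read it as choosing, among all pairs, one whose predictive probability is nearest $1/2$.

**Corollary 1. Entropy selection in the hierarchical model.** *Under Assumption 2, suppose $f$ is not Gaussian. Use the hierarchical prior and unrestricted $\varepsilon$-greedy entropy selection. For each $a\in(0,1)$ there is $c>0$, independent of $K$ and $\varepsilon\in[0,1]$, such that for all sufficiently large $N$, with probability at least $1-a$,*
$$\min(R,\mathrm{PSR})\le1-\frac c{(\varepsilon K+\log K)^2}.$$

*Proof.* Lemma 8 gives $W\le\varepsilon K+o(1)$ as $N\to\infty$. Apply Theorem 1(ii). ∎

With $\varepsilon=0$, a large cohort therefore needs $\exp(c/\sqrt\delta)$ comparisons per item before the true and reported reliabilities can both reach $1-\delta$. The design of Theorem 3(ii) needs about $2/(s^2\delta)$.

## 5 Discussion

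### 5.1 Consequences for assessment design

Both sides of the debate over adaptive CJ are right in part. Closest-pair selection can attain the optimal error, and it can also report a precision that the scores do not have. A vanishing share of random comparisons, slightly above $K^{-1/2}$, keeps the first property and removes the second. Theorem 2 applies to every rule, including the knowledge gradient rules of [1]. It also identifies the figure to report, namely $S/(S+V)=1/(2-\mathrm{PSR})$.

That guarantee concerns a fixed population with real differences between items. Theorem 4 shows that a high PSR is not itself evidence of such differences. At the exploration rates $0.05$, $0.10$ and $0.20$ used in [1], the limiting pooled PSR of coin tosses under balanced entropy selection is $0.95$, $0.90$ and $0.80$.

### 5.2 Limitations

The results concern scores and their reliability. They give no lower bound on Kendall's tau distance, since a smooth distortion of the scale may preserve the ranking.

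Theorems 2 to 4 are proved for the fixed prior only. Theorem 4(i) concerns the pooled PSR, and we do not prove convergence of the final PSR under that schedule. The rate $1/\log^2K$ is a lower bound with no matching upper bound here. All results use the exact posterior, and the constants and the condition $N\ge K^6$ have not been optimised.

## 6 Conclusions

In a large cohort, selecting the most informative pairs also preserves the influence of the prior, and the posterior variance can miss the resulting error. For closest-pair selection with a budget of $K$ comparisons per item, about $\sqrt K$ random comparisons per item are necessary and sufficient, at the level of exponents, for PSR to be correct. They cost nothing in first-order efficiency. When the judges toss coins, the reported reliability converges to an explicit function of the share of adaptive comparisons.
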